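\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\atanh}{atanh}
\title{Global convergence of refreshed population dynamics for the Ising spin glass on cubic, even-regular and Poissonian random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the Mézard--Parisi cavity equations of the Ising spin glass with bounded symmetric couplings and no external field, on random graphs whose connectivity is three, even, or Poissonian. In the glassy phase these equations have several solutions. We prove that, if an arbitrarily small fraction $\varepsilon$ of the updates is replaced by samples from a law of full support, there is exactly one solution, and population dynamics converges to it exponentially fast from every initial condition. This holds at every positive temperature, for every finite number $r$ of steps of replica symmetry breaking (RSB) and for all Parisi parameters. With equally spaced parameters, the solution gives the full-RSB variational value up to $O(\varepsilon+1/r)$. For the Viana--Bray model, where this value is known to be exact, we get a formula for the free energy that contains no optimization. For populations of Brownian paths, refreshed by a functional of full support, the dynamics reaches the full-RSB value up to $O(\varepsilon)$ for an open dense set of continuous Parisi functions. Finally, we show that the replica symmetric equation, without refreshment, has at most one non-trivial solution.
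\end{abstract}

\section{Introduction}
Mean-field theory describes the low temperature phase of a spin glass by a variational problem. For the Sherrington--Kirkpatrick model, the Parisi formula is a theorem \cite{Guerra,Tala}. The optimization that it requires is also well understood, because the Parisi functional is strictly convex \cite{AC}.

On sparse graphs, the corresponding theory is the cavity method of Mézard and Parisi \cite{MP}. With $r$ steps of replica symmetry breaking ($r$-RSB), the order parameter is a tower of distributions of distributions. Each such order parameter gives a bound on the free energy \cite{FL,PT,LO}. For Poissonian graphs, the infimum of these bounds has recently been proved to be exact \cite{OpenAI,Pan}. Following a proposal of Parisi \cite{Parisi}, Concetti \cite{Con1,Con2} formulated the full-RSB problem on random regular graphs, with a functional of a Brownian motion as order parameter.

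It remains to solve this variational problem. In the glassy phase the functional is not convex, and its stationarity condition, the cavity equation, has spurious solutions: the paramagnetic solution solves it at all temperatures, and so does every solution with fewer steps. In practice one iterates the equation on a large sample, a method known as \emph{population dynamics} \cite{MP}. At the end of \cite{Con1}, Concetti guessed that the same method, applied to Brownian paths, would solve the full-RSB problem. To our knowledge, even in the replica symmetric case, there has been no proof that the iteration converges at low temperature, or that its limit is the optimal solution.

In this paper, we prove both facts for a slightly modified dynamics. A fraction $\varepsilon>0$ of the updates is \emph{refreshed}, that is, drawn from a fixed law of full support. We assume that the couplings are bounded and symmetric, that there is no external field, and that the connectivity is three, even, or Poissonian. The following results hold at every positive temperature.
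\begin{itemize}
\item For every finite $r$ and all Parisi parameters, the refreshed cavity equation has exactly one solution. The dynamics converges to it exponentially fast from any initial condition, and it is optimal at its level up to $O(\varepsilon)$ (Theorem~\ref{main}).
\item Letting $r\to\infty$ and $\varepsilon\to0$, with equally spaced Parisi parameters, gives the full-RSB value. For Poissonian graphs this is the true free energy (Theorem~\ref{free}).
\item The dynamics over Brownian paths, started from and refreshed by a functional of full support, reaches the full-RSB value up to $O(\varepsilon)$, for an open dense set of continuous Parisi functions (Theorem~\ref{brown}).
\item For $r=0$ no refreshment is needed. Below the critical temperature there is exactly one non-trivial solution, and it attracts every non-trivial initial condition (Theorem~\ref{rs}).
\end{itemize}

For the replica symmetric equation on the Bethe lattice, the transition was located in \cite{CCST}, and the solution near it was constructed by bifurcation analysis in \cite{CCCST}. The closest global result that we know is due to Yu and Polyanskiy \cite{YP}. They proved uniqueness and convergence for the cavity equation of the Ising broadcast model, using the degradation order of channels. We have no such monotonicity here, and the proof is of a different kind.

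It has three ingredients. First, cutting a vertex into two equal halves shows that the Hessian of the functional is a concave function of the order parameter. Second, this concavity and the refreshment together forbid zero modes at a minimizer. Third, any solution remains a solution when the interaction is gradually traded for more refreshment. Along this path an unstable solution would become a minimizer with a zero mode, which is impossible.

Several of the tools have earlier sources. The positivity of the replica expansion of the edge term is the basis of \cite{FL,PT}. The operators that we build from it are standard in the theory of negative definite functions on semigroups \cite{BCR}. A second-order convexity property of centered Ising spins in hierarchical Gaussian fields was found in \cite{CIM}. The path in the third step is analogous to a characteristic line in the Hamilton--Jacobi approach \cite{DM}. The use of a small perturbation that breaks replica symmetry explicitly goes back to \cite{PV}.

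Section~2 defines the model. Section~3 treats a finite number of steps and contains the main argument. Section~4 passes to continuous replica symmetry breaking, and Section~5 lists what remains open. The replica symmetric equation is discussed in the appendix.

\section{The model}
The spins $\sigma\in\{-1,1\}^N$ interact through the Hamiltonian $-\sum_{\langle ij\rangle}J_{ij}\sigma_i\sigma_j$, with one term for each edge of a random graph. The couplings are independent copies of a bounded symmetric random variable $J$, not almost surely zero. Throughout the paper, the graph belongs to one of three ensembles:
\begin{itemize}
\item[(a)] the random regular graph (configuration model) with connectivity $c=3$;
\item[(b)] the random regular graph with even connectivity $c\ge4$;
\item[(c)] the Poissonian graph with mean connectivity $c>0$, which has $\mathrm{Poisson}(cN/2)$ edges with independent uniform endpoints (the Viana--Bray model).
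\end{itemize}
We fix $\beta\in(0,\infty)$. We write $Z_N$ for the partition function and $p_N=N^{-1}\E\log Z_N$, so that the free energy density is $-p_N/\beta$. We put
\[
\theta=\tanh\beta J,\qquad \bar\theta=\|\theta\|_\infty<1,\qquad \vartheta_n=\E\theta^n,\qquad \ell=-\log(1-\bar\theta).
\]

Let $D$ be the degree of a vertex and $D'$ the number of its other neighbours when it is reached along an edge. Thus $D=c$ and $D'=c-1$ for regular graphs, and both are $\mathrm{Poisson}(c)$ in case (c). The generating function $g(u)=\E u^D$ is $u^c$ or $e^{c(u-1)}$. The three ensembles share the property
\begin{equation}\label{g4}
g''''(u)\ge0\qquad\text{for }-1\le u\le1 .
\end{equation}

\section{The finite replica symmetry breaking problem}
In this section, we fix $r\ge0$ and Parisi parameters $0<x_1<\dots<x_r<1$. The first subsection defines the dynamics and states the main theorem. The second one computes the derivatives of the functional. The last two prove uniqueness and convergence.

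\subsection{The free energy functional and the population dynamics}
\paragraph{Non-linear expectations.}
Given $\sigma$-algebras $\cF_0\subset\dots\subset\cF_r$ and a bounded $\cF_r$-measurable variable $\Psi$, put
\begin{equation}\label{rec}
Y_r=\Psi,\qquad Y_{l-1}=\frac1{x_l}\log\E\big[e^{x_lY_l}\,\big|\,\cF_{l-1}\big],\qquad \cR_x[\Psi]=\E Y_0 .
\end{equation}
The measure \emph{tilted by} $\Psi$ is
\begin{equation}\label{tilt}
d\PP^\Psi=\prod_{l=1}^r e^{x_l(Y_l-Y_{l-1})}\,d\PP .
\end{equation}
Substitution shows that the recursion for a second variable $\Psi'$ under $\PP^\Psi$ is solved by $Y^{\Psi+\Psi'}-Y^{\Psi}$. In particular $(\PP^\Psi)^{\Psi'}=\PP^{\Psi+\Psi'}$. We call this the chain rule. For a sum of variables on independent filtered spaces, the processes $Y$ add and the tilted measure is a product.

\paragraph{Towers and populations.}
Let $X_r=[-1,1]$, let $X_l$ be the space of probability measures on $X_{l+1}$, and put $X=X_0$. With the weak topologies these are compact metric spaces. An element $\pi_0\in X$ is a \emph{tower}. It generates a Markov chain $\pi_0,\pi_1,\dots,\pi_r=m$, in which $\pi_{l+1}$ is drawn from $\pi_l$, and $m$ is the cavity magnetization. Conversely, an $\cF_r$-measurable variable $m\in[-1,1]$ defines an $\cF_0$-measurable tower by $\pi_r=m$ and $\pi_l=\mathrm{Law}(\pi_{l+1}|\cF_l)$.

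For $|a|\le1$, we write $a\pi$ for the tower of $am$. The tower of $m=0$ is denoted by $0$. A measure on $X$ is symmetric if it is invariant under $\pi\mapsto-\pi$. A \emph{population} is a symmetric probability measure on $X$. Populations form a compact convex set $K$. For $\mu\in K$, we write $\hat\mu$ for the law of $\theta\pi$, with $\pi\sim\mu$ independent of $\theta$.

For $0<a<1$, let $X(a)$ be the set of towers with $|m|\le a$ almost surely. Take $\pi^1,\dots,\pi^n\in X(a)$, generate independent chains, and consider
\[
\Psi_n=\log\Big(\frac12\sum_{\sigma=\pm1}\prod_{j=1}^n(1+\sigma m_j)\Big),\qquad m^{(n)}=\tanh\sum_{j=1}^n\atanh m_j .
\]
Let $b_n(\pi^1,\dots,\pi^n)$ be the value $Y_0$ given by \eqref{rec} for $\Psi_n$. Let $\pi^1*\dots*\pi^n$ be the tower of $m^{(n)}$ under the measure tilted by $\Psi_n$; the empty product is $0$. Both objects are symmetric in their arguments. By induction on the levels, both are continuous on $X(a)^n$.

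Since $\Psi_n=\Psi_{n-1}+\log(1+m^{(n-1)}m_n)$, the chain rule shows that $*$ is associative and that
\begin{equation}\label{cocycle}
b_n(\pi^1,\dots,\pi^n)=b_{n-1}(\pi^1,\dots,\pi^{n-1})+b_2(\pi^1*\dots*\pi^{n-1},\pi^n).
\end{equation}
Note that $\Psi_2=\log(1+m_1m_2)$, so $b_2$ is defined as soon as one argument lies in some $X(a)$. We extend $b_n$, $*$ and $\mu\mapsto\hat\mu$ multilinearly to signed measures.

The $r$-RSB functional and the cavity map are
\begin{gather}
\Phi(\mu)=\log2+\frac c2\,\E\log\cosh\beta J+\E\, b_D(\hat\mu,\dots,\hat\mu)-\frac c2\,b_2(\hat\mu,\mu),\label{Phi}\\
\cC\mu=\E\,\hat\mu^{*D'} .
\end{gather}
The last two terms of \eqref{Phi} are the vertex and the edge contributions. The map $\cC:K\to K$ is continuous, and $\mu=\cC\mu$ is the Mézard--Parisi cavity equation; the tilt \eqref{tilt} is its usual reweighting factor. Nothing is lost by taking $\mu$ symmetric, because $J$ is symmetric.

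The \emph{full-RSB value} $\cP$ is the infimum of $\Phi(\mu)$ over $r$, $x$ and $\mu$. It is known that $\limsup p_N\le\cP$ in cases (a) and (b) \cite[Theorem 3]{LO}, and that
\begin{equation}\label{MPformula}
\lim_{N\to\infty}p_N=\cP\qquad\text{in case (c)}
\end{equation}
\cite{OpenAI,Pan}. We use these results only to relate $\cP$ to the finite system.

\paragraph{The dynamics.}
Fix $\varepsilon\in(0,1)$, a population $\rho$, and an update rate $\gamma\in(0,1]$. In case (a) we always require $\gamma\le1/2$. The refreshed population dynamics is
\begin{equation}\label{dyn}
\mu_{n+1}=T\mu_n,\qquad T\mu=(1-\gamma)\mu+\gamma\big[(1-\varepsilon)\,\cC\mu+\varepsilon\rho\big].
\end{equation}
In the version with $L$ members, $\mu^L_{n+1}$ is the symmetrized empirical measure of $L$ independent towers drawn from $T\mu^L_n$.

An explicit $\rho$ of full support is given by a random initialization. At level $r$, draw a uniform number in $[-1,1]$. At level $l$, draw $j\ge1$ with probability $2^{-j}$, and take the empirical measure of $j$ independent draws of level $l+1$.

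In the next statement, $\|\cdot\|$ is the norm defined in \eqref{ip} below. It metrizes weak convergence on $K$.

\begin{theorem}\label{main}
Consider any of the ensembles (a)--(c), any $\beta$, any finite $r$ and any Parisi parameters. Let $\varepsilon\in(0,1)$, and let $\rho\in K$ have full support.
\begin{itemize}
\item[(i)] The equation $\mu=(1-\varepsilon)\cC\mu+\varepsilon\rho$ has exactly one solution $\mu^\star\in K$.
\item[(ii)] $\Phi(\mu^\star)\le\min_K\Phi+4c\ell\varepsilon$.
\item[(iii)] There are constants $C,\eta>0$, independent of $n$, of $L$ and of the initial population, such that
\[
\|\mu_n-\mu^\star\|^2\le Ce^{-\eta n},\qquad \E\|\mu^L_n-\mu^\star\|^2\le C\Big(e^{-\eta n}+\frac1L\Big).
\]
\end{itemize}
\end{theorem}

\subsection{The derivatives of the functional}
\paragraph{The edge contribution as a scalar product.}
We define formal monomials in a variable $m$ by backward induction. A monomial of level $r$ is a power $m^n$ with $n\ge1$. A monomial of level $l$ is a non-empty finite product of conditional expectations, given $\cF_l$, of monomials of level $l+1$. We index the monomials of level $0$ by $\tau$, and write $|\tau|$ for the total degree in $m$. There are finitely many of each degree.

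Each monomial defines a continuous function $q_\tau$ on $X$, with $|q_\tau|\le1$ and $q_\tau(a\pi)=a^{|\tau|}q_\tau(\pi)$. The numbers $q_\tau(\mu)=\int q_\tau\,d\mu$ are the multi-overlaps. By the Stone--Weierstrass theorem, applied level by level, the functions $q_\tau$ and the constants span a dense subspace of $C(X)$.

\begin{lemma}\label{expansion}
There are weights $w_\tau>0$, with $\sum_\tau w_\tau a^{|\tau|}=-\log(1-a)$ for $0\le a<1$, such that
\[
-b_2(\pi,\pi')=\sum_\tau(-1)^{|\tau|}w_\tau\,q_\tau(\pi)\,q_\tau(\pi')\qquad\text{for }\pi\in X(a),\ \pi'\in X .
\]
\end{lemma}
\begin{proof}
Let $\Psi=\log(1-A)$ with $|A|\le a$. Put $x_{r+1}=1$, $N_{r+1}=A$, $N_0=-Y_0$, and $N_l=(1-e^{x_lY_l})/x_l$ for $1\le l\le r$. The recursion \eqref{rec} becomes $N_l=f_l(\E[N_{l+1}|\cF_l])$, where
\[
f_0(u)=-\frac{\log(1-x_1u)}{x_1},\qquad f_l(u)=\frac{1-(1-x_{l+1}u)^{x_l/x_{l+1}}}{x_l}\quad(1\le l\le r).
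\]
These functions vanish at $0$, and all their other Taylor coefficients are strictly positive. Hence $N_0$ is a series in the monomials of $A$ with strictly positive coefficients $w_\tau$. The series is dominated by its value for $A\equiv a$, which is $-\log(1-a)$. For $A=-mm'$, every monomial factorizes by independence.
\end{proof}

Let $\cM$ be the space of finite symmetric signed measures on $X$ with total mass zero. Let $\cM^\circ$ consist of those supported in some $X(a)$. Odd monomials have zero integral against symmetric measures. We therefore get two scalar products:
\begin{align}
\ip{z}{z'}&=-b_2(\hat z,z')=\sum_{|\tau|\text{ even}}w_\tau\vartheta_{|\tau|}\,q_\tau(z)q_\tau(z')&&\text{on }\cM,\label{ip}\\
(z,z')&=-b_2(z,z')=\sum_{|\tau|\text{ even}}w_\tau\,q_\tau(z)q_\tau(z')&&\text{on }\cM^\circ.
\end{align}
We call the completions $\cH$ and $\cB$, and the norms $\|\cdot\|$ and $|\cdot|$. A symmetric measure $\mu$ of non-zero mass is identified with $\mu-\mu(X)\delta_0\in\cH$, which has the same multi-overlaps. The resulting map $K\to\cH$ is continuous and injective, hence a homeomorphism onto its image. Moreover $\|\mu\|^2\le\ell$ on $K$.

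The map $\Gamma z=\hat z$ extends to an operator $\Gamma:\cH\to\cB$. It is the restriction of a diagonal operator between weighted $\ell^2$ spaces, whose singular values $\vartheta_{|\tau|}^{1/2}$ tend to zero. So $\Gamma$ is a \emph{compact contraction}. This is where the finiteness of $r$ is essential.

\paragraph{The vertex contribution as a function of an operator.}
\begin{lemma}\label{ops}
For $\mu\in K$, the map $S_\mu z=\hat\mu*z$ extends from $\cM^\circ$ to a self-adjoint contraction of $\cB$. These operators commute. The map $\mu\mapsto S_\mu$ is affine and strongly continuous.
\end{lemma}
\begin{proof}
Let $z,z'\in\cM^\circ$. Since $z'$ has mass zero, \eqref{cocycle} gives $(S_\mu z,z')=-b_3(\hat\mu,z,z')$. This is symmetric in $z$ and $z'$. By the Cauchy--Schwarz inequality, the sequence $|S_\mu^nz|$ is then log-convex, so for $z\neq 0$
\[
|S_\mu^nz|\ge|z|\,\big(|S_\mu z|/|z|\big)^n .
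\]
On the other hand, $S^n_\mu z$ has bounded total variation and is supported in $X(a_n)$ with $\atanh a_n=O(n)$. Thus $|S_\mu^nz|^2=O(n)$, and it follows that $|S_\mu z|\le|z|$.

The operators commute because $*$ is commutative and associative. If $\mu_k\to\mu$ weakly, then $q_\tau(\hat\mu_k*z)\to q_\tau(\hat\mu*z)$. These numbers are bounded by $Ca^{|\tau|}$ for some $a<1$, so $S_{\mu_k}z\to S_\mu z$ in $\cB$. Strong continuity follows by density.
\end{proof}

We embed the problem in a family. Let $0\le t\le1$, and let $y$ be a symmetric positive measure on $X$ of mass $1-t$. Define
\begin{equation}
\varphi_{t,y}(\mu)=\frac12\|\mu\|^2+\frac tc\,\E\,b_D(\hat\mu,\dots,\hat\mu)-\ip{y}{\mu}.
\end{equation}
Then $\Phi-c\varphi_{1,0}$ is a constant. Since $|b_n(\hat\mu,\dots,\hat\mu)|\le n\ell$ on $K$,
\begin{equation}\label{close}
|\varphi_{1-\varepsilon,\varepsilon\rho}-\varphi_{1,0}|\le2\ell\varepsilon\qquad\text{on }K .
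\end{equation}

On every finite-dimensional affine space of signed measures, $\varphi_{t,y}$ is an everywhere convergent power series. When we differentiate in a direction $z\in\cM$, the first term on the right of \eqref{cocycle} drops out, because $\hat z$ has mass zero. Hence the first two derivatives of $\E\,b_D(\hat\mu,\dots,\hat\mu)$ are
\[
\E\big[D\,b_2(\hat\mu^{*(D-1)},\hat z)\big]=-c\ip{\cC\mu}{z},\qquad
\E\big[D(D-1)\,b_2(\hat\mu^{*(D-2)}*\hat z,\hat z')\big]=-\big(g''(S_\mu)\Gamma z,\Gamma z'\big).
\]
At $\mu\in K$, the gradient and the Hessian in $\cH$ are therefore
\begin{equation}\label{hess}
\nabla\varphi_{t,y}(\mu)=\mu-t\,\cC\mu-y,\qquad H_t(\mu)=1-\frac tc\,\Gamma^*g''(S_\mu)\Gamma .
\end{equation}
The Hessian does not depend on $y$. We omit the index $t$ when it is fixed.

Let $d$ be a multiple of the difference of two populations, and define $S_d$ by linearity. As the operators commute, the derivatives of $H$ in the direction $d$ are
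\[
H'(\mu)[d]=-\frac tc\,\Gamma^*g'''(S_\mu)S_d\Gamma,\qquad H''(\mu)[d,d]=-\frac tc\,(S_d\Gamma)^*g''''(S_\mu)\,S_d\Gamma .
\]
A strongly convergent bounded family of operators converges in norm after multiplication on the right by a compact operator. Together with Lemma~\ref{ops} and \eqref{g4}, this gives the three properties on which the rest of the section relies.
\begin{itemize}
\item[(H1)] $1-H(\mu)$ is compact, self-adjoint and norm-continuous in $\mu\in K$.
\item[(H2)] $H''(\mu)[d,d]\le0$. Thus $H$ is concave on $K$ for the order of self-adjoint operators.
\item[(H3)] Let $d=(\nu_+-\nu_-)/2$, where $\nu_+$ and $\nu_-$ tend to the same population. Then $H'(\mu)[d]$ and $H''(\mu)[d,d]$ tend to zero in operator norm, uniformly in $\mu\in K$.
\end{itemize}

\subsection{Uniqueness of the solution of the cavity equation}
We study the equation
\begin{equation}\label{eq}
\mu=t\,\cC\mu+y,\qquad\mu\in K .
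\end{equation}
A population is \emph{stable} if $H_t(\mu)\ge0$. By (H2), the stable populations form a convex set, and $\varphi_{t,y}$ is convex on it.

We call a population $\rho$ \emph{total} if the measures $f\rho$, with $f$ bounded, even and of zero $\rho$-mean, are dense in $\cH$. A vector $e\in\cH$, with coordinates $e_\tau$, is orthogonal to all these measures exactly when the continuous even function
\begin{equation}\label{Fe}
F_e(\pi)=\sum_{|\tau|\text{ even}}w_\tau\vartheta_{|\tau|}\,e_\tau\,q_\tau(\pi)
\end{equation}
is constant on the support of $\rho$. If $F_e$ is constant on $X$, then $e$ is orthogonal to $\cM$, so $e=0$. Hence every population of full support is total.

We say that $(t,y)$ is \emph{refreshed} if $y\ge\varepsilon\rho$, as measures, for some $\varepsilon>0$ and some total $\rho$.

\begin{lemma}\label{min}
Every minimizer of $\varphi_{t,y}$ on $K$ solves \eqref{eq}. If $(t,y)$ is refreshed, the minimizers are exactly the stable solutions, and they form a non-empty compact convex set.
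\end{lemma}
\begin{proof}
Minimizers exist by compactness. Let $\mu$ be one of them. The measure $\mu'=t\cC\mu+y$ belongs to $K$, and the derivative of $\varphi_{t,y}$ in the direction $\mu'-\mu$ is $-\|\mu'-\mu\|^2$. So $\mu'=\mu$.

If $(t,y)$ is refreshed, it follows that $\mu\ge\varepsilon\rho$. We can then move from $\mu$ in each direction $f\rho$ while staying in $K$. Thus $H(\mu)$ is non-negative on a dense subspace, and $\mu$ is stable.

Conversely, a stable solution is a critical point of a convex function on the set of stable populations. It minimizes $\varphi_{t,y}$ on that set, which contains all the global minimizers. Convexity of the set of minimizers follows in the same way.
\end{proof}

The next proposition is the main step. The idea is to minimize over all directions except the zero modes. The reduced function is convex, and its second derivative along a line is concave. If that derivative vanishes at an interior point, it must vanish identically. Since we do not know that $\varphi_{t,y}$ is smooth for the norm of $\cH$, we carry out this idea with finite differences.

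\begin{proposition}\label{gap}
If $(t,y)$ is refreshed, then $\varphi_{t,y}$ has a unique minimizer on $K$, and the Hessian at this minimizer is bounded below by a positive constant.
\end{proposition}
\begin{proof}
Write $\varphi=\varphi_{t,y}$. Let $\nu_0$ be an extreme point of the set of minimizers. Put $H_0=H(\nu_0)$ and $\mathcal N=\ker H_0$. By (H1), $n=\dim\mathcal N$ is finite. If $\nu$ is any minimizer, then $\varphi$ is constant on the segment from $\nu_0$ to $\nu$. Since $H_0\ge0$, this gives
\begin{equation}\label{inN}
\nu-\nu_0\in\mathcal N .
\end{equation}
By \eqref{inN} and (H1), it suffices to prove that $n=0$. Suppose that $n\ge1$.

\emph{Step 1: two stable populations on opposite sides of $\nu_0$.}
Since $\rho$ is total, there are measures $\xi_i=f_i\rho$, $1\le i\le n$, whose projections on $\mathcal N$ form a basis. Then $W=\{\xi_1,\dots,\xi_n\}^\perp$ is a closed complement of $\mathcal N$. By (H1), there is $\kappa\in(0,1/2]$ such that
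\begin{equation}\label{coer}
\ip{H(\mu)z}{z}\ge\kappa\|z\|^2\qquad\text{for all }z\in W\text{ and all }\mu\in K\text{ near }\nu_0 .
\end{equation}

For $s$ in a small closed ball centered at $0\in\mathbb R^n$, put $y_s=y+\sum_i s_i\xi_i$. The pair $(t,y_s)$ is still refreshed. Define
\[
\alpha(\mu)=\big(\ip{\xi_i}{\mu-\nu_0}\big)_{i\le n},\qquad G(s)=\max_{\mu\in K}\big[s\cdot\alpha(\mu)-\varphi(\mu)\big].
\]
The maximizers are the minimizers of $\varphi_{t,y_s}$, and they form a convex set by Lemma~\ref{min}. The subdifferential of the convex function $G$ at an interior point $s$ is therefore the image of this set under $\alpha$.

Taking $\mu=\nu_0$ shows that $G(s)\ge G(0)$. The inequality is strict for $s\ne0$, since otherwise $\nu_0$ would solve \eqref{eq} for both $y$ and $y_s$. Consequently, for small $\zeta\in\mathbb R^n$, the function $G(s)-s\cdot\zeta$ attains its minimum over the ball at an interior point $s(\zeta)$, and $s(\zeta)\to0$ as $\zeta\to0$. At that point $\zeta\in\partial G(s(\zeta))$. So there is a minimizer $\nu(\zeta)$ of $\varphi_{t,y_{s(\zeta)}}$ with $\alpha(\nu(\zeta))=\zeta$. By Lemma~\ref{min},
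\begin{equation}\label{perp}
\nu(\zeta)\text{ is stable},\qquad\nabla\varphi(\nu(\zeta))=\sum_i s_i(\zeta)\xi_i\in W^\perp .
\end{equation}
Any limit point $\nu$ of $\nu(\zeta)$, as $\zeta\to0$, minimizes $\varphi$ and satisfies $\nu-\nu_0\in W$. By \eqref{inN}, $\nu=\nu_0$. Thus $\nu(\zeta)\to\nu_0$.

For $\zeta\ne0$, put
\[
\nu_\pm=\nu(\pm\zeta),\qquad\bar\nu=\frac{\nu_++\nu_-}2,\qquad d=\frac{\nu_+-\nu_-}2\ne0,\qquad u=\bar\nu-\nu_0\in W .
\]
In what follows, $o(1)$ refers to the limit $\zeta\to0$.

\emph{Step 2: comparison of $H_0$ with the mean Hessian between $\nu_-$ and $\nu_+$.}
Define
\[
\bar H=\frac12\int_{-1}^1H(\bar\nu+vd)\,dv,\qquad A(v)=-H''(\bar\nu+vd)[d,d]\ge0 .
\]
Write $\Delta=H_0-\bar H=\Delta_1+\Delta_2$, where, by Taylor's formula,
\[
\Delta_1=H(\bar\nu)-\bar H=\frac14\int_{-1}^1(1-|v|)^2A(v)\,dv\ge0,\qquad\Delta_2=H_0-H(\bar\nu).
\]
Put $Q=\ip{\Delta_1d}{d}+\|u\|^2$. We claim that
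\begin{equation}\label{claim}
\|\Delta d\|^2\le o(1)\,Q,\qquad\ip{\Delta d}{d}\ge\big(2\kappa-o(1)\big)\,Q .
\end{equation}

By (H3), $\|\Delta_1\|=o(1)$. As $\Delta_1\ge0$, we get $\|\Delta_1d\|^2\le o(1)\ip{\Delta_1d}{d}$. The third derivative of $\varphi$ is symmetric, so
\[
\Delta_2d=-\int_0^1H'(\nu_0+vu)[u]\,d\;dv=-\int_0^1H'(\nu_0+vu)[d]\,u\;dv .
\]
By (H3) again, $\|\Delta_2d\|\le o(1)\|u\|$. This proves the first bound in \eqref{claim}.

For the second bound, consider $\psi(v)=\ip{\nabla\varphi(\bar\nu+vd)}{u}$. By \eqref{perp}, $\psi(\pm1)=0$. Since $\nabla\varphi(\nu_0)=0$, \eqref{coer} gives
\[
\psi(0)=\int_0^1\ip{H(\nu_0+vu)u}{u}\,dv\ge\kappa\|u\|^2 .
\]
Moreover $\psi'''(v)=-\ip{A(v)d}{u}$. Taylor's formula reads
\[
0=\psi(1)+\psi(-1)=2\psi(0)+\psi''(0)+\frac12\int_{-1}^1\operatorname{sgn}(v)(1-|v|)^2\psi'''(v)\,dv .
\]
The Cauchy--Schwarz inequality for the non-negative operators $A(v)$ now yields
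\[
-\psi''(0)\ge2\kappa\|u\|^2-2\ip{\Delta_1d}{d}^{1/2}\ip{\Delta_1u}{u}^{1/2}\ge2\kappa\|u\|^2-o(1)\,Q .
\]
Finally, we expand $v\mapsto\ip{H(\bar\nu-vu)d}{d}$ at $v=0$. By the symmetry of the third and fourth derivatives of $\varphi$, and by (H3),
\[
\ip{\Delta_2d}{d}=-\psi''(0)+\int_0^1(1-v)\ip{H''(\bar\nu-vu)[d,d]\,u}{u}\,dv\ge-\psi''(0)-o(1)\|u\|^2 .
\]
Adding $\ip{\Delta_1d}{d}$ and using $2\kappa\le1$ proves \eqref{claim}.

\emph{Step 3: conclusion.}
Since $\nu_\pm$ are stable, $H\ge0$ on the segment between them, and $\bar H\ge0$. By \eqref{perp},
\[
2\bar Hd=\nabla\varphi(\nu_+)-\nabla\varphi(\nu_-)\in W^\perp .
\]
Decompose $d=d_{\mathcal N}+d_W$ along $\mathcal N\oplus W$. Then
\[
\kappa\|d_W\|^2\le\ip{H_0d}{d}=\ip{H_0d}{d_W}=\ip{\Delta d}{d_W}\le\|\Delta d\|\,\|d_W\| ,
\]
so $\ip{H_0d}{d}\le\|\Delta d\|^2/\kappa$. By \eqref{claim},
\[
0\le\ip{\bar Hd}{d}=\ip{H_0d}{d}-\ip{\Delta d}{d}\le-\big(2\kappa-o(1)\big)\,Q .
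\]
For small $\zeta$, this forces $Q=0$ and $\ip{\bar Hd}{d}=0$. The first equality says that $\nu_0$ is the midpoint of $\nu_-$ and $\nu_+$. The second says that $\varphi$ is affine between them. Since $\nabla\varphi(\nu_0)=0$, it is constant there. So $\nu_\pm$ are distinct minimizers with midpoint $\nu_0$, which contradicts the choice of $\nu_0$.
\end{proof}

So far we have only considered minimizers. We now exclude all the other solutions.

\begin{proposition}\label{unique}
If $(t,y)$ is refreshed, the minimizer of $\varphi_{t,y}$ is the only solution of \eqref{eq}.
\end{proposition}
\begin{proof}
Let $\mu$ be a solution. By Lemma~\ref{min} and Proposition~\ref{gap}, it suffices to show that $\mu$ is stable. Suppose that it is not. Then the compact operator $c^{-1}\Gamma^*g''(S_\mu)\Gamma$ has a largest eigenvalue $1/t'$, with $0<t'<t$. The operator $H_{t'}(\mu)$ is non-negative and has a non-trivial kernel. Now write
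\[
\mu=t'\,\cC\mu+y',\qquad y'=y+(t-t')\,\cC\mu .
\]
The measure $y'$ has mass $1-t'$ and satisfies $y'\ge y$. So $(t',y')$ is refreshed, and $\mu$ is a stable solution for this pair. By Lemma~\ref{min}, it minimizes $\varphi_{t',y'}$. By Proposition~\ref{gap}, $H_{t'}(\mu)$ has trivial kernel, a contradiction.
\end{proof}

\subsection{Convergence of the dynamics}
\begin{proof}[Proof of Theorem~\ref{main}]
Put $\varphi=\varphi_{1-\varepsilon,\varepsilon\rho}$. Part (i) is Proposition~\ref{unique}. Since $\mu^\star$ minimizes $\varphi$, part (ii) follows from \eqref{close}.

By \eqref{hess}, the dynamics is a gradient descent: $T\mu=\mu-\gamma\nabla\varphi(\mu)$. In cases (b) and (c) we have $g''\ge0$, so $H\le1$. In case (a) we have $|g''|/c\le2$ on $[-1,1]$, so $H\le3$. With our restriction on $\gamma$, in all cases
\begin{equation}\label{descent}
\varphi(T\mu)\le\varphi(\mu)-\frac\gamma4\|\nabla\varphi(\mu)\|^2 .
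\end{equation}
This inequality holds for every $\rho\in K$, and also for $\varepsilon=0$.

There is $\kappa\in(0,1)$ such that $\|\nabla\varphi(\mu)\|\ge\kappa\|\mu-\mu^\star\|$ on $K$. Near $\mu^\star$ this follows from Proposition~\ref{gap} and (H1). Elsewhere it follows by compactness, because $\nabla\varphi$ is continuous and has no other zero.

Let $e(\mu)=\varphi(\mu)-\varphi(\mu^\star)$. Then $0\le e(\mu)\le\frac32\|\mu-\mu^\star\|^2$, and \eqref{descent} gives
\[
e(T\mu)\le\Big(1-\frac{\gamma\kappa^2}6\Big)e(\mu),\qquad\|\mu-\mu^\star\|^2\le\frac4{\gamma\kappa^2}\,e(\mu).
\]
This proves the first bound in (iii). Given $\mu_n^L$, the vector $\mu^L_{n+1}-T\mu^L_n$ has mean zero and mean square norm at most $\ell/L$. Using $H\le3$ once more,
\[
\E\,e(\mu^L_{n+1})\le\Big(1-\frac{\gamma\kappa^2}6\Big)\E\,e(\mu^L_n)+\frac{3\ell}{2L}.
\]
Iteration gives the second bound.
\end{proof}

\section{The continuous replica symmetry breaking}
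In the first subsection we let the number of steps diverge and recover the full-RSB value. In the second one we run the dynamics directly on Brownian functionals.

\subsection{The free energy without optimization}
We need a continuity estimate that does not depend on $r$. Estimates of this kind appear in \cite{Con2}; we include a proof.

\begin{lemma}\label{lip}
Let $x,x'$ be non-decreasing sequences of $r$ numbers in $(0,1)$, and let $|\Psi|,|\Psi'|\le M$. Then
\[
\big|\cR_x[\Psi]-\cR_{x'}[\Psi']\big|\le e^{2M}\,\E|\Psi-\Psi'|+2M^2e^{2M}\max_l|x_l-x'_l| .
\]
\end{lemma}
\begin{proof}
All the $Y_l$ are bounded by $M$. The derivative of $\cR_x$ with respect to $\Psi$ is the tilted expectation $\E^\Psi$. Summation by parts bounds the density \eqref{tilt} by $e^{2M}$, which gives the first term.

Put $I_l=Y_l-Y_{l-1}$. Differentiating \eqref{rec} gives $\partial_{x_l}\cR_x[\Psi]=x_l^{-1}\E^\Psi I_l$. Since $\E^\Psi[e^{-x_lI_l}|\cF_{l-1}]=1$, the process $Y$ is a $\PP^\Psi$-submartingale, and
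\[
0\le x_l^{-1}\E^\Psi I_l=x_l^{-2}\,\E^\Psi\big[e^{-x_lI_l}-1+x_lI_l\big]\le\tfrac12e^{2M}\,\E^\Psi I_l^2 .
\]
As $Y+M$ is a non-negative submartingale, $\sum_l\E^\Psi I_l^2\le\E^\Psi(Y_r+M)^2\le4M^2$. This gives the second term.
\end{proof}

\begin{theorem}\label{free}
Consider any of the ensembles (a)--(c). For each $r\ge1$, take $x_l=l/(r+1)$ and any $\rho$ of full support. Let $\mu_n^{r,\varepsilon}$ be the dynamics \eqref{dyn}, started from any population. There is a constant $C$, depending only on $\beta$, on the ensemble and on the law of $J$, such that
\[
\cP\le\lim_{n\to\infty}\Phi(\mu_n^{r,\varepsilon})\le\cP+4c\ell\varepsilon+\frac Cr .
\]
In particular, for the Viana--Bray model at every positive temperature,
\[
\lim_{N\to\infty}\frac1N\,\E\log Z_N=\lim_{r\to\infty}\lim_{n\to\infty}\Phi\big(\mu_n^{r,1/r}\big).
\]
\end{theorem}
\begin{proof}
Take an order parameter with any number of steps, and round each of its Parisi parameters to the nearest point of the grid. By Lemma~\ref{lip}, with $M=\ell D$ and $M=\ell$, the functional changes by at most $C/r$. In \eqref{rec}, consecutive levels with the same parameter can be merged, and a missing level can be inserted by repeating a $\sigma$-algebra. The rounded order parameter is therefore a population for the grid. Hence
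\begin{equation}\label{grid}
\cP\le\min_K\Phi\le\cP+C/r .
\end{equation}
The statements now follow from Theorem~\ref{main} and from \eqref{MPformula}.
\end{proof}

\subsection{Populations of Brownian paths}
\paragraph{The full-RSB expectation.}
As in \cite{Con1}, let $\omega$ be a Brownian motion on $[0,1]$ with a standard normal starting point. Consider bounded functionals of finitely many independent copies of $\omega$. A step function $x$, equal to $x_l$ on $(t_{l-1},t_l]$ with $0=t_0<\dots<t_r=1$, defines $\cR_x$ through \eqref{rec}. Here $\cF_l$ is generated by the paths up to time $t_l$.

Let $\cX$ be the set of continuous non-decreasing functions on $[0,1]$ with $x(0)=0$ and $x(1)=1$, endowed with the uniform distance. By Lemma~\ref{lip}, applied on common refinements, $\cR_x$ extends to $x\in\cX$ by uniform approximation, and the bound of the lemma persists. This is the RSB expectation of \cite{Con2}, and the case $x(t)=t$ is that of \cite{Con1}.

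A cavity magnetization is a Brownian functional $m(\omega)\in[-1,1]$. For fixed $\omega(0)$, it is a functional of the increments of $\omega$. We say that $m$ has \emph{full support} if the law of this random functional has full support, for the $L^1$ distance, among the $[-1,1]$-valued functionals of the increments. For example, one can let $\omega(0)$ select a term of a dense sequence.

\paragraph{The iterates as finite trees.}
The dynamics started from $m$ and refreshed by $m$ is described by random rooted trees. The tree $\cT_0$ is a single boundary vertex. The tree $\cT_{n+1}$ is
\begin{itemize}
\item a copy of $\cT_n$, with probability $1-\gamma$;
\item a single boundary vertex, with probability $\gamma\varepsilon$;
\item a new root joined to the roots of $D'$ independent copies of $\cT_n$, with probability $\gamma(1-\varepsilon)$.
\end{itemize}
Let $\cT_n^{\rm v}$ be a new root joined to $D$ independent copies of $\cT_n$. Let $\cT_n^{\rm e}$ be two independent copies with their roots joined by an edge. Give each edge an independent coupling and each boundary vertex an independent path $\omega_i$. Define
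\begin{gather*}
F_x(\cT)=\E\,\cR_x\Big[\log\sum_\sigma\prod_{\langle ij\rangle}e^{\beta J_{ij}\sigma_i\sigma_j}\prod_{i\text{ boundary}}\frac{1+\sigma_im(\omega_i)}2\Big],\\
\Phi_n(x)=F_x(\cT_n^{\rm v})-\frac c2\,F_x(\cT_n^{\rm e}),
\end{gather*}
where $\E$ averages over the tree and the couplings.

Suppose that $x$ is a step function. Let $\rho$ be the symmetrized law of the tower of $m$, and run \eqref{dyn} from $\mu_0=\rho$. By induction and the chain rule, the root magnetization of $\cT_n$, under the measure tilted by the logarithm of the partition function, has symmetrized tower law $\mu_n$. The contributions of the subtrees cancel in $\Phi_n(x)$, so $\Phi_n(x)=\Phi(\mu_n)$. For $x\in\cX$, the number $\Phi_n(x)$ is accordingly the full-RSB functional of the $n$th iterate.

\begin{theorem}\label{brown}
Consider any of the ensembles (a)--(c). Let $m$ have full support and let $\varepsilon\in(0,1)$. There is an open dense set of Parisi functions $x\in\cX$ for which
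\[
\cP\le\Phi_n(x)\le\cP+5c\ell\varepsilon\qquad\text{for all sufficiently large }n .
\]
\end{theorem}
\begin{proof}
For a step function $x$, put
\[
\Lambda_n(x)=\Phi(\mu_n)+c\,(\varphi_{1-\varepsilon,\varepsilon\rho}-\varphi_{1,0})(\mu_n)
=\Phi(\mu_n)-\varepsilon\,\E\,b_D(\hat\mu_n,\dots,\hat\mu_n)+c\varepsilon\,b_2(\hat\rho,\mu_n).
\]
By the chain rule, this is a constant plus a fixed linear combination of the values of $F_x$ on four random trees: $\cT_n$, $\cT_n^{\rm v}$, $\cT_n^{\rm e}$, and $\cT_n$ joined to one boundary vertex. We use this combination to define $\Lambda_n$ on $\cX$.

The sizes of these trees have all exponential moments. By Lemma~\ref{lip}, $\Lambda_n$ and $\Phi_n$ are Lipschitz in $x$, and also in $m\in L^1$ uniformly in $x$. For step functions, \eqref{descent}, \eqref{close} and the definition of $\cP$ give
\[
\Lambda_{n+1}\le\Lambda_n,\qquad|\Lambda_n-\Phi_n|\le2c\ell\varepsilon,\qquad\Phi_n\ge\cP .
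\]
These inequalities pass to $\cX$. The conclusion therefore holds on the open set
\[
O=\{x\in\cX:\ \Lambda_n(x)<\cP+3c\ell\varepsilon\text{ for some }n\}.
\]

To prove that $O$ is dense, take $x\in\cX$ and a large $r$. Choose $0=t_0<\dots<t_r=1$ with $x(t_l)=l/r$. Let $\bar x$ equal $l/(r+1)$ on $(t_{l-1},t_l]$, so that $|x-\bar x|\le1/r$. The map that sends a functional of the increments to its tower is onto $X$. It is also continuous, since the monomials are continuous in $L^1$ and determine the topology of $X$. So $\rho$ has full support. By Theorem~\ref{main}, $\mu_n$ converges to the minimizer of $\varphi_{1-\varepsilon,\varepsilon\rho}$. By \eqref{close} and \eqref{grid},
\[
\lim_{n\to\infty}\Lambda_n(\bar x)\le\cP+2c\ell\varepsilon+C/r .
\]
For $r$ large, we can fix $n$ with $\Lambda_n(\bar x)<\cP+3c\ell\varepsilon$.

It remains to make $\bar x$ continuous. Let $U$ be a union of small intervals around $t_0,\dots,t_r$. Let $x^U\in\cX$ be equal to $\bar x$ outside $U$ and affine on each interval, so that $|x^U-x|\le2/r$. Let $m^U$ be the conditional expectation of $m$ given $\omega(0)$ and the increments outside $U$. With $m^U$ in place of $m$, the recursion is trivial on $U$, so $x^U$ and $\bar x$ give the same $\Lambda_n$. As $U$ shrinks, $m^U\to m$ in $L^1$. Hence $\Lambda_n(x^U)\to\Lambda_n(\bar x)$, and $x^U\in O$ for $U$ small.
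\end{proof}

The strictly increasing functions form a dense $G_\delta$ subset of the complete space $\cX$. By Baire's theorem, a generic Parisi function has no plateau and satisfies Theorem~\ref{brown} for all rational $\varepsilon$ at once.

\section{Summary and conclusion}
For the zero-field spin glass with bounded symmetric couplings and cubic, even or Poissonian connectivity, any amount of refreshment of full support removes all the spurious solutions of the $r$-RSB cavity equation. Population dynamics then converges from every initial condition, and it gives the full-RSB value to any prescribed accuracy. Neither the order parameter nor the Parisi parameters have to be optimized. Theorem~\ref{brown} confirms the guess of \cite{Con1} at the level of the free energy, for the refreshed dynamics and generic Parisi functions.

The results have the following limits. The constants in Theorem~\ref{main}(iii) come from compactness, and we do not control their dependence on $r$, $\rho$ and $\varepsilon$. With a continuum of levels the operator $\Gamma$ is no longer compact, and we have not proved uniqueness for the refreshed equation in that case. For regular graphs our statements concern the variational value $\cP$; we do not prove that it equals $\lim p_N$. Finally, \eqref{g4} fails for odd connectivity $c\ge5$, and a uniform external field destroys the symmetry behind Lemma~\ref{ops}. Our argument does not cover these two cases.

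\appendix
\section{The replica symmetric equation}
In this appendix we take $r=0$ and $\varepsilon=0$. A population is then a symmetric law on $[-1,1]$, and $\mu=\cC\mu$ is the distributional equation
\begin{equation}\label{rseq}
m\overset{d}{=}\tanh\sum_{j=1}^{D'}\atanh(\theta_jm_j).
\end{equation}
Every solution is symmetric, because $\theta$ is. Put $\lambda=\vartheta_2\,\E D'$.

\begin{theorem}\label{rs}
Consider any of the ensembles (a)--(c). If $\lambda\le1$, the only solution of \eqref{rseq} is $\delta_0$. If $\lambda>1$, there is exactly one other solution. It minimizes the replica symmetric functional, and the dynamics \eqref{dyn} with $\varepsilon=0$ (and $\gamma\le1/2$ in case (a)) converges to it from every $\mu_0\ne\delta_0$.
\end{theorem}
\begin{proof}
\emph{Non-trivial solutions are total.} Let $\mu\ne\delta_0$ be a solution. Suppose that its support has $k$ points, with $2\le k<\infty$. Then $\atanh(\theta m)$ has at least $k$ points in its support, and a sum of two or more independent copies has at least $2k-1>k$. This contradicts \eqref{rseq}, so the support is infinite.

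For $r=0$ the monomials are $m^n$, with weights $1/n$. By the Cauchy--Schwarz inequality, the function \eqref{Fe} is analytic for $|m|<\bar\theta^{-1/2}$. If it is constant on the support of $\mu$, it is constant on $[-1,1]$. Thus $\mu$ is total.

\emph{Uniqueness.} For each $t<1$, the population $\mu$ solves \eqref{eq} with $y=(1-t)\mu$, and this pair is refreshed. By Proposition~\ref{unique} and Lemma~\ref{min}, $\mu$ minimizes $\varphi_{t,y}$ and $H_t(\mu)\ge0$. Letting $t\to1$, we see that $\mu$ minimizes $\Phi$ and that $H_1(\mu)\ge0$.

Let $\nu$ be another non-trivial solution. By (H2), $\Phi$ is convex on the segment between $\mu$ and $\nu$. All points of the segment are therefore minimizers, and so they are solutions by Lemma~\ref{min}. Hence $\cC$ is affine on the segment.

Let $\chi_\mu$ be the characteristic function of $\atanh(\theta m)$ for $m\sim\mu$; it is real. Under $\cC((1-p)\mu+p\nu)$, the field $\atanh m$ has characteristic function $g'((1-p)\chi_\mu+p\chi_\nu)/c$. This must be affine in $p$. Since $g'$ is not affine on any interval, $\chi_\mu=\chi_\nu$. Therefore $\mu=\cC\mu=\cC\nu=\nu$.

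\emph{The paramagnetic solution.} Let $|a|\le1$ and $|b|\le\bar\theta$. The average of $1-\big(\frac{a+b}{1+ab}\big)^2$ over the sign of $b$ is
\[
(1-a^2)(1-b^2)\,\frac{1+a^2b^2}{(1-a^2b^2)^2}.
\]
It lies between $(1-a^2)(1-b^2)$ and $(1-a^2)(1-b^2)+Ca^2b^2$. Write $q(\mu)=\int m^2d\mu$ and $s=\vartheta_2\,q(\mu)$. By induction on $n$,
\[
ns-C'n^2s^2\le q(\hat\mu^{*n})\le1-(1-s)^n .
\]
Since $\PP(D'\ge2)>0$, for every $\mu\ne\delta_0$ we obtain
\begin{equation}\label{second}
\lambda q(\mu)-C''q(\mu)^2\le q(\cC\mu)<\lambda q(\mu).
\end{equation}
This settles the case $\lambda\le1$.

\emph{Convergence.} Let $\lambda>1$. By \eqref{descent}, $\|\mu_n-\cC\mu_n\|\to0$ and $\|\mu_{n+1}-\mu_n\|\to0$. Every limit point is thus a solution. There are at most two solutions, so the sequence converges. If $\mu_0\ne\delta_0$, then $q(\mu_n)>0$ for all $n$. By \eqref{second}, $q(\mu_{n+1})>q(\mu_n)$ whenever $q(\mu_n)$ is small enough. So the limit is not $\delta_0$, which also proves that the non-trivial solution exists.
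\end{proof}

In cases (b) and (c) we may take $\gamma=1$. Then $\mu_n$ is the law of the root magnetization of the spin glass on the tree of depth $n$ with offspring number $D'$ and i.i.d.\ boundary magnetizations of law $\mu_0$. Fixed boundary spins correspond to $\mu_0=(\delta_{-1}+\delta_1)/2$. At every temperature, the law of the root magnetization therefore has a limit, which is the same for all non-trivial boundary conditions of this kind.

\end{document}
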